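# A Critical Cooling Rate for Bregman Power *k*-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power $k$-means and its Bregman extension drive a power $s$ geometrically to $-\infty$ in the hope of steering past poor local minima. Their statistical theory describes global minimizers rather than the output of the algorithm, and the choice of schedule has remained open. We analyze the iterates of the unmodified algorithm from a random start. The data are $n$ points in dimension $p\ge n^{1+\epsilon}$, forming $k$ balanced, equidistant classes from any regular one-parameter exponential family. We find an all-or-nothing transition at the cooling rate
$$\eta^\ast=\Big(1+\frac{n\Delta^2}{2kp}\Big)^4,$$
where $\Delta$ is the Fisher distance between class means. Faster cooling returns labels no better than chance. Slower cooling recovers every label, in one run when $k=2$ and with any diverging number of restarts when $k\ge3$. It does so down to a separation that we prove information-theoretically optimal in every such family, including the constant. The method succeeds because its centers collapse and perform a power iteration.

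## 1. Introduction and Background

Bregman hard clustering (Banerjee et al., 2005) adapts Lloyd's algorithm to exponential family data and shares its sensitivity to initialization. Following Xu and Lange (2019), Vellal, Chakraborty and Xu (2022) replace the minimum in its objective by a power mean and anneal the power. They report large gains in their highest-dimensional experiments, and close by asking how the annealing should be scheduled.

Existing results cannot answer this question. The risk bounds of Paul et al. (2021) and Vellal et al. (2022) concern global minimizers at a fixed power, so the schedule does not appear in them. Guarantees for hard clustering assume informative starting labels (Lu and Zhou, 2016; Dreveton et al., 2024). Without these, Lloyd's algorithm can fail completely: for two noisy Gaussian classes and $p\gtrsim n^3$, nearly every partition is a fixed point (Lederman et al., 2026). The threshold for exact recovery in Gaussian mixtures is known, and is attained by a spectral method with refinement (Ndaoud, 2022) and by semidefinite programming (Chen and Yang, 2021).

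We follow Bregman power $k$-means along its trajectory, locate the cooling rate that separates success from failure, and show that slow cooling is statistically optimal. To our knowledge this is the first recovery guarantee for the annealed iterates, even in the Euclidean case.

Several ideas come from earlier work. The role of the leading principal component in destabilizing coincident centers is due to Rose et al. (1990), and to Yu et al. (2004) for fuzzy clustering. Wu and Zhou (2021) compare early EM iterations with a power method. Delayed loss of stability under a drifting parameter is classical in dynamics (Neishtadt, 1987; Baesens, 1991). Our entrywise estimates use the leave-one-out method, as in Abbe et al. (2020).

**Bregman divergences.** Fix a regular natural exponential family on $\mathbb R$, such as the Gaussian, Poisson, binomial or fixed-shape Gamma family. Let $\mathcal I$ be its open interval of means and $V$ its variance function. The conjugate $\phi$ of its cumulant function is smooth on $\mathcal I$, with $\phi''=1/V$. We sum $\phi$ over coordinates and set $d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\langle\nabla\phi(\theta),x-\theta\rangle$. Then
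$$d_\phi(x,\theta)=d_\phi(x,y)-\langle x-y,\nabla\phi(\theta)-\nabla\phi(y)\rangle+d_\phi(y,\theta).\tag{1}$$

**Power means.** The algorithm of Vellal et al. uses powers $s_m=s_0\eta^m$, with $s_0<0$ and $\eta>1$. At each power it takes one majorization-minimization step. With $r=r_m=-s_m$ and $d_{ij}=d_\phi(x_i,\theta_{m,j})$, that step is
$$u_{ij}=\frac{d_{ij}^{-r}}{\sum_{j'}d_{ij'}^{-r}},\qquad w_{ij}=(ku_{ij})^{1+1/r},\qquad \theta_{m+1,j}=\frac{\sum_iw_{ij}x_i}{\sum_iw_{ij}}.\tag{2}$$
The label of $x_i$ at iteration $m$ is $\arg\min_jd_{ij}$. The limit $r=\infty$ is Bregman hard clustering.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. For vectors and matrices, $O(\cdot)$ refers to $\|\cdot\|$ unless we say "entrywise". The centering projections on $\mathbb R^n$ and $\mathbb R^k$ are $P$ and $P_k$. Constants $c,C>0$ may change from line to line.

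## 2. Annealing as Power Iteration

Let $\bar x$ be the sample mean and $\tilde X$ the centered $n\times p$ data matrix. Put
$$d_i=d_\phi(x_i,\bar x),\qquad G=\tfrac1p\tilde X\,\nabla^2\phi(\bar x)\,\tilde X^\top .$$
Thus $G$ is the Gram matrix of the Pearson residuals. For $b\perp\mathbf 1$, define a displacement and a vector of scores by
$$\delta(b)=\tfrac1n\tilde X^\top b,\qquad h(b)_i=\tfrac np\big[d_i-d_\phi(x_i,\bar x+\delta(b))\big].$$
The update (2) reads $\theta_{m+1,j}=\bar x+\delta(b_{m+1,j})$ with $b_{m+1,j}=Pw_j/\bar w_j$, where $w_j$ is the $j$th column of weights and $\bar w_j$ its average. Let $H_m$ be the $n\times k$ matrix with columns $h(b_{m,j})$. Each label is the position of the largest entry in a row of $H_m$.

The following informal calculation previews the results. Near $\bar x$, the update is approximately $H_{m+1}=\beta_mGH_mP_k$, with $\beta_m\asymp\eta^m/n$. The centers therefore contract until $|s|\asymp n$. Undoing this contraction takes equally long, so they separate only when $|s|\asymp n^2$, after about $2\log n/\log\eta$ steps.

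Throughout this period the scores undergo a power iteration. The signal eigenvalues of $G$ exceed the noise eigenvalues by a factor $1+a$, where $a=n\Delta^2/(2kp)$. A random start has correlation $n^{-1/2}$ with the signal. So the signal wins if $(1+a)^{2\log n/\log\eta}\gg\sqrt n$, that is, if $\eta<(1+a)^4$. Once the centers separate, each point's influence on its own center freezes the labels.

## 3. Theoretical Analysis

We let $n\to\infty$ with the family, $k\ge2$ and a small $\epsilon\in(0,1/2)$ fixed. Complete proofs are in the Appendix.

**A 1.** Each class contains $n/k$ points, and point $i$ has class $z_i$. The entries $x_{il}$ are independent draws from the family with means $\mu_{z_i,l}$, which lie in a fixed compact subset of $\mathcal I$.

**A 2.** Let $\bar\mu=k^{-1}\sum_j\mu_j$ and $\nu_{jl}=(\mu_{jl}-\bar\mu_l)/\sqrt{V(\bar\mu_l)}$. Then $\|\nu_j\|_\infty\le n^{-1/2+o(1)}$, and for some $a=a_n$,
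$$\frac{n}{2kp}\|\nu_j-\nu_{j'}\|^2=a+O(n^{-1/2})\qquad(j\ne j').$$

We write $\Delta^2=2kpa/n$. Assumption A 2 says that the signal is spread over many features and the classes are equidistant. Equidistance is automatic for $k=2$, and it is the typical geometry of independently drawn high-dimensional means.

**A 3.** We have $n^{1+\epsilon}\le p\le n^{1/\epsilon}$, $a=O(1)$ and $a\ge\max\{n^{-1/2+\epsilon},\epsilon a_\ast\}$, where
$$a_\ast=\sqrt{\frac{4n\log n}{kp}}.$$

**A 4.** The power $s_0<0$ is fixed and $(1+a)^\epsilon\le\eta=O(1)$. The coordinates of the initial centers are i.i.d. uniform on a fixed nondegenerate compact interval in $\mathcal I$, independently of the data.

We first describe the collapse.

**Theorem 3.1 (Delayed release).** *Assume A 1–4. With probability tending to one, there is an iteration $\tau=(2\log n+O(1))/\log\eta$ such that*
$$\max_j\|\theta_{m,j}-\bar x\|\le n^{-1/4}\Delta\qquad\text{for all }1\le m\le\tau .$$
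*Here $|s_\tau|\asymp n^2$, although the collapsed configuration is a linearly unstable fixed point of (2) as soon as $|s|\ge Cn$.*

Slower cooling thus does not bring the release closer to the instability. It buys more power iterations. The next two theorems form our main result, and use the time $\tau$ constructed in the proof of Theorem 3.1.

**Theorem 3.2 (Slow cooling).** *Assume A 1–4, $a\ge(1+\epsilon)a_\ast$ and $\eta\le(1+a)^{4-\epsilon}$. Call a run exact if its partition is the true one at every iteration $m\ge\tau$.*

1. *For $k=2$, a run is exact with probability $1-o(1)$.*
2. *For every $k$, a run is exact with probability at least $c>0$.*
3. *Make any diverging number of independent runs. Among outputs with equal cluster sizes, keep the one whose $n\times k$ indicator matrix $\hat Y$ maximizes $\operatorname{tr}(\hat Y^\top G\hat Y)$. The result is the true partition with probability $1-o(1)$.*

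Say that a labeling is *at chance* if each cell of its contingency table against the true classes contains $n/k^2+o(n)$ points.

**Theorem 3.3 (Fast cooling).** *Assume A 1–4 and $\eta\ge(1+a)^{4+\epsilon}$. With probability tending to one, the labels are at chance at every iteration $m\ge2$ with $|s_m|\le\exp(n^{\epsilon/4})$. Bregman hard clustering, started from any of these labelings or from uniformly random labels, stays at chance forever.*

The separation required by Theorem 3.2 cannot be lowered by any method.

**Theorem 3.4 (Optimality).** *Let $n^{1+\epsilon}\le p\le n^{2-2\epsilon}$ and $a=(1-\epsilon)a_\ast$. For every family there is a prior on labels and means, satisfying A 1–3 with probability $1-o(1)$, under which every estimator recovers the partition with probability $o(1)$.*

**Remark.** The value $a_\ast$ corresponds to $\Delta^2=4\sqrt{kp\log n/n}$. For Gaussian data this matches the cutoff of Chen and Yang (2021) when $p\gg n\log n$. Theorem 3.2 reaches it using $O(\log n/a)$ closed-form updates per run, with no spectral initialization.

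**Remark.** No analysis of global minimizers of the hard clustering objective could give Theorem 3.2, because those minimizers can be wrong. Consider exponentially distributed data. By (6) and (15) below, the true partition improves on the one-cluster cost by $(k-1)p(1+a+o(1))/2$. By Lemma A.1(c), isolating any $k-1$ points improves on it by at least $(k-1)p(\gamma-o(1))$, where $\gamma=0.577\ldots$ is Euler's constant. For $a\le0.15$ the singletons are cheaper, yet slow cooling returns the truth.

## 4. Relation to Empirical Results

We report no new experiments, but the mechanism suggests an explanation for an anomaly in Table 3 of Vellal et al. At $p=50$ with the hottest start, $s_0=-0.2$, the Euclidean and Bregman power methods have adjusted Rand indices $0.440$ and $0.442$, with almost no variation. Colder starts exceed $0.9$.

The three class means in that experiment are collinear and equally spaced. A long power iteration would make the scores nearly rank one, so that only two labels are used and the middle class is cut in half. For large equal classes, that partition has adjusted Rand index
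$$\frac{10/36-1/6}{5/12-1/6}=\frac49\approx0.444 .$$
This explanation is heuristic, since their design lies outside A 2–3.

## 5. Discussion

In the model studied here, the fastest geometric schedule that works has $\log\eta\approx4\log(1+a)$. The role of the matched divergence is to whiten the power iteration by the Fisher information.

The results have three limits. First, they assume exact arithmetic. The centers can come superpolynomially close, so an implementation would need to store their offsets from $\bar x$ separately. Second, we treat balanced, equidistant classes, and Section 4 suggests that very slow cooling can be harmful in other geometries. Third, the threshold concerns geometric schedules with fixed $s_0$. Adaptive schedules and the regime $p\asymp n$ remain open.

## References

- Abbe, Fan, Wang and Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*
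- Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. arXiv:1012.0294.
- Baesens (1991). Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. *Physica D*.
- Banerjee, Merugu, Dhillon and Ghosh (2005). Clustering with Bregman divergences. *JMLR*.
- Chen and Yang (2021). Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.
- Dreveton, Gözeten, Grossglauser and Thiran (2024). Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. *COLT*.
- Kittaneh (1985). On Lipschitz functions of normal operators. *Proc. AMS*.
- Lederman, Silva-Sánchez, Chen, Mordant, Balanov and Bendory (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
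- Ledoux (2001). *The Concentration of Measure Phenomenon*.
- Lu and Zhou (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
- Ndaoud (2022). Sharp optimal recovery in the two-component Gaussian mixture model. arXiv:1812.08078.
- Neishtadt (1987). Persistence of stability loss for dynamical bifurcations I. *Differential Equations*.
- Paul, Chakraborty, Das and Xu (2021). Uniform concentration bounds toward a unified framework for robust clustering. *NeurIPS*.
- Rose, Gurewitz and Fox (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*
- Stout (1974). *Almost Sure Convergence*.
- Vellal, Chakraborty and Xu (2022). Bregman power k-means for clustering exponential family data. *ICML*.
- Wu and Zhou (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*
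- Xu and Lange (2019). Power k-means clustering. *ICML*.
- Yu, Cheng and Huang (2004). Analysis of the weighting exponent in the FCM. *IEEE Trans. Syst. Man Cybern. B*.

## A. Preliminary Estimates

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $n^{-\omega(1)}$. We write $U\prec U'$, or $U=O_\prec(U')$, if $|U|\le n^cU'$ w.o.p. for every $c>0$. We intersect polynomially many such events without comment. Besides textbook inequalities, we use four results.

- **(T1)** Let $\xi_1,\dots,\xi_p\in\mathbb R^n$, $p\ge n$, be independent, with uniformly sub-exponential marginals in all unit directions and $\|\xi_l\|\le(np)^{1/4}$. Then $\|p^{-1}\sum_l(\xi_l\xi_l^\top-\mathbb E\xi_l\xi_l^\top)\|\le C\sqrt{n/p}$ with probability at least $1-2e^{-c\sqrt n}$ (Adamczak et al., 2011, Theorem 1).
- **(T2)** An $L$-Lipschitz function of independent uniform variables on a fixed interval deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/L^2}$ (Ledoux, 2001).
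- **(T3)** For symmetric $A,A'$ and $L$-Lipschitz $g$, we have $\|g(A)-g(A')\|_F\le L\|A-A'\|_F$ (Kittaneh, 1985).
- **(T4)** Let $S$ have variance $\sigma^2$ and be a sum of independent centered terms bounded by $\beta\sigma$. If $x\to\infty$ and $x\beta\to0$, then $\mathbb P(S>x\sigma)\ge e^{-(1+o(1))x^2/2}$ (Stout, 1974, Theorem 5.2.2).

Let $Y$ be the true indicator matrix, and let $\Pi=\frac knYY^\top-\frac1n\mathbf1\mathbf1^\top$ be the projection onto centered class-constant vectors. Put $\bar Y=\Pi Y=YP_k$.

Set $W_{il}=(x_{il}-\bar\mu_l)/\sqrt{V(\bar\mu_l)}$ and write $W=N+Z$, where $N$ has rows $\nu_{z_i}$. With $Q=\operatorname{diag}(V(\bar\mu_l)/V(\bar x_l))$ and $\Gamma=WQW^\top/p$, we have $G=P\Gamma P$. Define
$$\bar d=\sum_l\mathbb E_{\bar\mu_l}d_\phi(X,\bar\mu_l)\asymp p,\qquad D=\operatorname{diag}(d_i/\bar d),\qquad \varrho=\sqrt{n/p}+n^{-1/2}\log^3n .$$
By A 3, $\varrho\le Ca/\sqrt{\log n}$ and $\varrho\le Cn^{-\epsilon/2}$.

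The entries of $Z$ are uniformly sub-exponential. We condition on the w.o.p. event $\|Z\|_\infty\le\log^2n$. This preserves independence and changes means and variances by $n^{-\omega(1)}$, which we ignore.

**Lemma A.1.** *The following hold w.o.p.*

(a) *$\|W\|,\|Z\|,\|\tilde X\|\le C\sqrt p$, and the columns of these matrices have norm at most $C\sqrt n$. Also $\|\bar x-\bar\mu\|\le C\sqrt{p/n}$, $\|\bar x-\bar\mu\|_\infty\le n^{-1/2}\log n$ and $\|\tilde X^\top Y\|_\infty\prec\sqrt n$.*

(b) *The matrices $NQN^\top/p-a\Pi$, $NQZ^\top/p$ and $ZQZ^\top/p-I$ are $O(\varrho)$. Hence $E_0:=\Gamma-I-a\Pi=O(\varrho)$. Moreover $\|\Pi E_0\Pi\|\prec n^{-1/2}$.*

(c) *$\|D-I\|\le Cn^{-1/2}$.*

(d) *$\|\tilde X^\top b\|_4^2\prec(\sqrt p+n)\|b\|^2$, uniformly in $b$.*

*Proof.* Double centering A 2 gives $NN^\top/p=a\Pi+O(n^{-1/2})$, so $\|\nu_j\|\le C\sqrt{p/n}$ and $\|\nu_j\|_1\le Cp/\sqrt n$. Consequently $\mathbb EZZ^\top/p=I+O(n^{-1/2})$, and (T1) gives $ZZ^\top/p=I+O(\varrho)$. Since $\mathbf 1^\top N=0$, this also bounds $\|\bar x-\bar\mu\|$. Bernstein's inequality gives the rest of (a), and $\|Z\nu_j\|\le C\sqrt n\|\nu_j\|$. Hence $\|NZ^\top\|\le C\sqrt{np}$.

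Bernstein's inequality applied to a fixed basis of the range of $\Pi$ gives $\|\Pi ZN^\top\|/p\prec p^{-1/2}$ and $\|\Pi(ZZ^\top/p-I)\Pi\|\prec n^{-1/2}$. Inserting $Q$ costs $O(n^{-1/2}\log n)$. This proves (b).

By (1) and (a), $d_i=d_\phi(x_i,\bar\mu)+O(p/\sqrt n)$. The summands of $d_\phi(x_i,\bar\mu)$ are uniformly sub-exponential, by (1) and the Chernoff bound $\mathbb P_\mu(d_\phi(X,\mu)\ge t)\le2e^{-t}$. Their means are Lipschitz in $\mu_{z_i,l}$, so they sum to $\bar d+O(\|\nu_{z_i}\|_1)$. Bernstein's inequality gives (c).

By Hoeffding's inequality, nets and a union bound, every submatrix formed by $n$ columns of $Z$ has norm $\prec\sqrt n$. So for a unit vector $b$, the $n$ largest entries of $Z^\top b$ have squared sum $\prec n$, and all other entries are $\prec1$. Also $\|N^\top b\|_\infty\prec1$ by A 2. Thus $\|W^\top b\|_4^4\prec n^2+p$, which gives (d). ∎

Define
$$\kappa(b)=\frac{\|b\|^2+a\|\Pi b\|^2}{2n},\qquad h^0(b)=b+a\Pi b-\kappa(b)\mathbf 1 .$$

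**Lemma A.2.** *Let $b\perp\mathbf1$ and $\delta=\delta(b)$. Then $\|\delta\|\asymp\sqrt p\|b\|/n$ and $\|\delta\|_\infty\le C\|b\|/\sqrt n$. If $\|b\|\le C\sqrt n$ and $\|\delta\|_\infty\le c$, then*
$$\|h(b)-Gb\|\le C\|b\|^2/\sqrt n,\tag{3}$$
$$\|h(b)-h^0(b)\|\prec\varrho\|b\|.\tag{4}$$

*Proof.* The first two claims follow from Lemma A.1(a,b). By (1),
$$h(b)=Gb+\tfrac np\tilde XR-\tfrac npd_\phi(\bar x,\bar x+\delta)\mathbf1,\tag{5}$$
where $R=\nabla\phi(\bar x+\delta)-\nabla\phi(\bar x)-\nabla^2\phi(\bar x)\delta$ satisfies $|R_l|\le C\delta_l^2$. The bounds $\|R\|\le C\|\delta\|_\infty\|\delta\|$ and $d_\phi(\bar x,\bar x+\delta)\le C\|\delta\|^2$ give (3).

For (4), use $\|R\|\le C\|\delta\|_4^2$ and Lemma A.1(d). The last term of (5) is handled by a Taylor expansion with remainder $C\|\delta\|\|\delta\|_4^2$, which shows that
$$\tfrac npd_\phi(\bar x,\bar x+\delta)\ \text{ and }\ \tfrac npd_\phi(\bar x+\delta,\bar x)\ \text{ both equal }\ \kappa(b)+O_\prec(\varrho\|b\|^2/n).\tag{6}$$
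This proves (4). ∎

**The iteration matrix.** Let $A=D^{-1/2}GD^{-1/2}=P+a\Pi+E$. By Lemma A.1, $\|E\|\le C\varrho$ and $\|\Pi E\Pi\|\prec n^{-1/2}$. Thus $A$ has one zero eigenvalue, $n-k$ *bulk* eigenvalues $1+O(\varrho)$, and $k-1$ *top* eigenvalues. By the Davis–Kahan theorem, the top projection $\hat\Pi$ satisfies $\|\hat\Pi-\Pi\|\le C\varrho/a$.

A top eigenpair $(\lambda,v)$ obeys $(\lambda-1-a)\Pi v=\Pi Ev$. Hence
$$|\lambda-1-a|\le C(\|\Pi E\Pi\|+\varrho^2/a)\le Ca/\log n.\tag{7}$$
Let $m\le C\log n/a$. Then the top eigenvalues of $A^m$ are $\asymp(1+a)^m$, and its bulk eigenvalues are $e^{O(\sqrt{\log n})}$. We put $B_m=A^m(I-\hat\Pi)$.

## B. Proof of Theorem 3.1

**One step.** Suppose $d_{ij}=\hat d_i(1-T_{ij})$ for some $\hat d_i>0$, with $(1+r)\|T\|_\infty\le c$. Taylor expansion of (2) gives
$$w_{ij}=1+(1+r)(TP_k)_{ij}+O\big((1+r)^2\max_{j'}T_{ij'}^2\big).$$
The next coefficient matrix is therefore
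$$b^+=(1+r)PTP_k+O\big((1+r)^2\|T\|_\infty\|T\|\big).\tag{8}$$
Put $F_m=D^{-1/2}H_m$, $\beta_m=(1+r_m)p/(n\bar d)$ and $\varepsilon_m=\beta_m\|F_m\|_\infty$. Taking $\hat d_i=d_i$ in (8) and applying (3), we get
$$F_{m+1}=\beta_m\big[AF_mP_k+O(\varepsilon_m\|F_m\|)\big]\qquad\text{whenever }\varepsilon_m\le c.\tag{9}$$
In particular, the collapsed configuration is linearly unstable once $\beta_m>1$.

**The first step.** Let $\mathbb E_0$ average over the initial centers. Define
$$d_i^\circ=\mathbb E_0d_\phi(x_i,\theta_{0,1}),\quad q_j=\nabla\phi(\theta_{0,j})-\mathbb E_0\nabla\phi(\theta_{0,j}),\quad \sigma_j=d_\phi(\bar x,\theta_{0,j})-\mathbb E_0d_\phi(\bar x,\theta_{0,j}).$$
Take $\hat d_i=d_i^\circ$ and $D^\circ=\operatorname{diag}(d_i^\circ)$. By (1), the corresponding matrix $T^\circ$ has columns $(D^\circ)^{-1}(\tilde Xq_j-\sigma_j\mathbf1)$.

We claim that $d_i^\circ=d^\circ(1+O(n^{-1/2}))$, where $d^\circ=\bar d+\mathbb E_0d_\phi(\bar x,\theta_{0,1})\asymp p$. By (1) and Lemma A.1(c), it suffices to bound $\langle x_i-\bar x,\mathbb E_0\nabla\phi(\theta_{0,1})-\nabla\phi(\bar x)\rangle$. Replacing the first $\bar x$ by $\mu_{z_i}$ and the second by $\bar\mu$ costs $O(p/\sqrt n)$. What remains is $O_\prec(\sqrt p)$, proving the claim.

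Hoeffding's inequality now gives $\|T^\circ\|_\infty\prec p^{-1/2}$. Define
$$\gamma_m=\frac{1+r_0}{\sqrt p}\prod_{l=1}^{m-1}\beta_l,\qquad U_m=F_m/\gamma_m,\qquad\zeta=\frac{\tilde X[q_1,\dots,q_k]}{\sqrt p},\qquad c^\circ=\frac p{d^\circ}.$$
By (8), (3) and $G\mathbf1=0$,
$$U_1=\sqrt p\,D^{-1/2}GT^\circ P_k+O_\prec(\sqrt{n/p})=c^\circ A\zeta P_k+O_\prec(1).\tag{10}$$
The matrix $\zeta$ is an $O(1)$-Lipschitz function of the initial centers. So (T2) gives $\|\zeta P_k\|\asymp\sqrt n$ and $\|\hat\Pi\zeta\|\prec1$, as well as $\|B_m\zeta\|_\infty\prec1$ for $m\le C\log n/a$.

**The amplitude.** Let $\rho_m=\|F_m\|_F/\sqrt n$, so that $\rho_1\asymp p^{-1/2}$ and $\varepsilon_m\le\sqrt n\beta_m\rho_m$. Consider the space of matrices $F=FP_k$ with columns in the range of $A$, on which $A\succeq I/2$. By (9) and (10), $F_m$ stays within small relative distance of this space while the $\varepsilon_m$ are small. Hence $\rho_{m+1}\asymp\beta_m\rho_m$, and
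$$\log\rho_m=\tfrac12m^2\log\eta-m\log n+O(m+\log n).\tag{11}$$

Let $m_1$ be the first $m$ with $\beta_m\ge\sqrt n$. Then $m_1\ge c\log n$. For $m\le m_1$, the geometric mean of $\beta_1,\dots,\beta_{m-1}$ is at most $Cn^{-1/4}$, so $\rho_m\le\rho_1(Cn^{-1/4})^{m-1}$. Also $\rho_m\le C\rho_1/n$ for $2\le m\le6$. By induction these bounds validate (9) up to time $m_1$. They give $\sum_{m=2}^{m_1}\rho_m\le C\rho_1/n$ and $\rho_{m_1}<n^{-2}$.

Define $\tau$ as the first $m>m_1$ with $\rho_m\ge n^{-7/4}$. For $m_1\le m<\tau$, equation (11) forces $m\log\eta\le2\log n+O(1)$. Thus $\beta_m\le Cn$ and $\varepsilon_m\le Cn^{-1/4}$, so the induction continues up to $\tau$. Applying (11) at $\tau$ gives the matching lower bound, and we obtain
$$\tau\log\eta=2\log n+O(1),\qquad r_\tau\asymp n^2,\qquad n^{-7/4}\le\rho_\tau\le Cn^{-3/4}.\tag{12}$$
By (8), $\|b_{m,j}\|=o(1)$ for $1\le m\le\tau$. Therefore $\|\theta_{m,j}-\bar x\|=o(\sqrt p/n)\le n^{-1/4}\Delta$. ∎

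**The trajectory.** We record a consequence for later use. After $m_1$ the amplitude grows by a factor of at least $c\sqrt n$ per step, so
$$\sum_{m\le\tau-2}\varepsilon_m\le C\sqrt n\,(\rho_1/n+n^{-7/4})\le n^{-1-c}.$$
By A 4, $\tau\le C\log n/a$, so $\|U_m\|\le C(1+a)^m\sqrt n$. Summing the errors in (9) and using (10), we get for $2\le m<\tau$
$$U_m=S_m+c^\circ B_m\zeta P_k+O_\prec(1)+O\big((1+a)^mn^{-1/2-c}\big),\tag{13}$$
where $S_m=A^{m-1}\hat\Pi U_1P_k$ satisfies $\|S_m\|\prec(1+a)^m$. The same holds at $m=\tau$, with the additional error $O(\varepsilon_{\tau-1}\|U_{\tau-1}\|)$.

The rows of $u$ are the softmax of the *logits* $-r\log(d_{ij}/d_i)$. At time $\tau$ the logits equal
$$\frac{r_\tau p}{n\bar d}\,(F_\tau)_{ij}\,(1+O(n^{-1/2})).\tag{14}$$
For $m\ge\tau$ we have $w=ku+O(n^{-2})$ entrywise. For such $m$, whenever Lemma A.2 applies, $d_{ij}\asymp p$. A gap $g$ between two scores in a row then produces a gap of at least $cng$ between their logits.

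## C. Proof of Theorem 3.2

A superscript $(i)$ denotes a quantity computed after replacing $x_i$ by an independent copy.

**Lemma C.1.** *Fix $K>0$ and let $v\in\mathbb R^n$ be independent of $x_i$. With probability at least $1-n^{-K+o(1)}$, both $|(Ev)_i|$ and $|(PE_0Pv)_i|$ are at most*
$$\sqrt{2K(1+a)\log n/p}\;\|v\|+C\varrho\,(|v_i|+\|v\|/\sqrt n).$$

*Proof.* Call a term negligible if it is bounded by the second summand. The entries of $P+a\Pi$ are at most $C/n$ off the diagonal and at most $C$ on it. So by Lemma A.1(c), $(Ev)_i-(PE_0Pv)_i$ is negligible. Removing the left factor $P$ is also negligible.

The matrix $NQW^\top/p-a\Pi$ has norm $O(\varrho)$ and identical rows within each class. Its rows therefore have norm $O(\varrho/\sqrt n)$, and its contribution is negligible. Next, $\langle Z_i,QZ_i\rangle/p=1+O(\varrho)$ and $\|Q-Q^{(i)}\|\le C\log^2n/n$. Up to negligible terms, we are left with
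$$p^{-1}\langle Z_i,Q^{(i)}g\rangle,\qquad g=W^\top Pv-(Pv)_iZ_i .$$
Here $Q^{(i)}g$ is independent of $x_i$. Moreover $\|g\|\le\sqrt p\,[(1+a+C\varrho)^{1/2}\|v\|+2|(Pv)_i|]$ and $\|g\|_\infty\le C\sqrt n\|v\|$. The entries of $Z_i$ have variance $1+o(1)$, so Bernstein's inequality finishes the proof. ∎

**Lemma C.2.** *With probability $1-o(1)$, the following hold for all $i$.*

(a) *There is a projection $\Pi_i$, independent of $x_i$, with $\|\hat\Pi-\Pi_i\|\le C/\sqrt n$. Also $\|\hat\Pi e_i\|\le C/\sqrt n$.*

(b) *Suppose $a\ge(1+\epsilon)a_\ast$. For $j\ne z_i$ and $y=Y(e_{z_i}-e_j)$, we have $((G-P)y)_i\ge ca$ and $(\hat\Pi y)_i\ge c$.*

*Proof.* Let $J=I-e_ie_i^\top$. The matrix $\Gamma-\Gamma^{(i)}$ is $O(\varrho)$, while $J(\Gamma-\Gamma^{(i)})J=O(\log^2n/n)$. Also $\|JPe_i\|\le n^{-1/2}$, and (1) gives $J(D-D^{(i)})=O(1/n)$. It follows that
$$\|J(A-A^{(i)})J\|\le C\varrho/\sqrt n,\qquad\|A-A^{(i)}\|_F\le C\varrho .$$

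Let $\Pi_i$ be the top projection of $A'=P+a\Pi+JE^{(i)}J$, and let $(\lambda,v)$ be a top unit eigenpair of $A'$. Summing the eigenvalue equation shows that the average entry $\bar v$ is $O(\varrho/\sqrt n)$. Its $i$th row reads $(\lambda-1)v_i=a(\Pi v)_i-\bar v$. Thus $|v_i|\le C/\sqrt n$. By Lemma C.1,
$$(A-A')v=(Ev)_ie_i+v_iJEe_i+O(\varrho/\sqrt n)=O(a/\sqrt n).$$
The Davis–Kahan theorem, with gap of order $a$, gives (a).

For (b), apply Lemma C.1 to $y$ with $K=1+\epsilon$. Since $\|y\|^2=2n/k$ and $a_\ast\to0$, the bound is
$$\sqrt{K(1+a)}\,a_\ast+o(a)\le(1-c)a.$$
As $G-P=a\Pi+PE_0P$, the first claim follows.

Now let $v=\hat\Pi y$. By (7) and (a), $Av=(1+a)v+o(a)$ entrywise. Since $\|v-y\|=o(\sqrt n)$, we have $(\Pi v)_i=1+o(1)$. Averaging over coordinates gives $\bar v=o(a)$. Hence $v_i=1+(Ev)_i/a+o(1)$. Write
$$v=y+(\Pi_iy-y)+(\hat\Pi-\Pi_i)y .$$
The second term has norm $o(\sqrt n)$ and bounded $i$th entry, so it contributes $o(a)$ to $(Ev)_i$ by Lemma C.1. The third has bounded norm and contributes $O(\varrho)$. Thus $v_i\ge c$. ∎

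The next lemma is an entrywise version of (4).

**Lemma C.3.** *For each $i$, let $\mathcal V_i\subset\mathbf1^\perp$ be a set of $n^{O(1)}$ vectors with bounded entries, independent of $x_i$. The following holds w.o.p., uniformly in $b\perp\mathbf 1$ and $\rho\in[1/n,1]$. If $\|\delta(b)\|_\infty=o(1)$ and $b/\rho$ is within Euclidean distance $C$ of every $\mathcal V_i$, then $\|h(b)-h^0(b)\|_\infty=o(\rho)$.*

*Proof.* Fix $i$. Round $\rho$ to a multiple $\rho'$ of $n^{-2}$, and choose $b'\in\rho'\mathcal V_i$ with $\|b-b'\|\le C\rho$. Lemma C.1 and a union bound over $b'$ give $(PE_0Pb)_i=o(\rho)$. By (5) and (6), it remains to bound $\frac np\langle x_i-\bar x,R\rangle$.

Compute $\delta'$ and $R'$ from $b'$ and the resampled data. Then $\|\delta-\delta'\|\le C\rho\sqrt p/n$, $\|\delta'\|_\infty=o(1)$ and $\|\bar x-\bar x^{(i)}\|\le C\sqrt p/n$. The derivative of $R_l$ is $O(|\delta_l|)$ in $\delta_l$ and $O(\delta_l^2)$ in $\bar x_l$. Hence
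$$\|R-R'\|=o(\rho\sqrt p/n),\qquad\|R\|+\|R'\|=o(\rho\sqrt{p/n}).$$
Decompose
$$\langle x_i-\bar x,R\rangle=\langle x_i-\mu_{z_i},R'\rangle+\langle x_i-\mu_{z_i},R-R'\rangle+\langle\mu_{z_i}-\bar x,R\rangle .$$
The first term is $O_\prec(\|R'\|)$ by independence and a union bound. The other two are $o(\rho p/n)$ by Cauchy–Schwarz. ∎

**Step 1: the initial signal.** Let $v$ be a unit vector in the top eigenspace. Up to centering, $\sqrt p\,v^\top D^{-1/2}GT^\circ e_j$ equals
$$\sum_l\big[\alpha_l\,\phi'(\theta_{0,jl})-\alpha_0\,d_\phi(\bar x_l,\theta_{0,jl})\big],$$
where $g=\sqrt p(D^\circ)^{-1}GD^{-1/2}v$, $(\alpha_l)_{l\ge1}=\tilde X^\top g$ and $\alpha_0=\mathbf1^\top g$. We have $\sum_{l\ge1}\alpha_l^2\asymp1$ and $\max_{l\ge 1}|\alpha_l|\le C\sqrt{n/p}$. Since $\mathbf1^\top G=0$, we also have $|\alpha_0|\le Cp^{-1/2}$.

The functions $1$, $\phi'$ and $d_\phi(x,\cdot)$ are linearly independent on any interval. By compactness, the $l$th summand has variance $\asymp\alpha_l^2+\alpha_0^2$. Now condition on the data and apply (10) and Lindeberg's theorem. In an orthonormal basis of the top eigenspace, every subsequential limit of $\hat\Pi U_1P_k$ has the form $\mathcal NP_k$. Here $\mathcal N$ has i.i.d. centered Gaussian columns with covariance between $cI$ and $CI$.

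Let $L=(1+a)^\tau/\sqrt n$. By (12) and slow cooling, $L\ge n^c$. Fix a small constant $\epsilon_0$, and consider the event that, after relabeling the centers,
$$S_\tau=\alpha L(\hat\Pi\bar Y+\mathcal R),\qquad\mathcal R=\hat\Pi\mathcal R,\quad\|\mathcal R\|\le\epsilon_0\sqrt n,\quad\alpha\ge1/\log n .$$

For $k=2$, $S_\tau$ is necessarily a multiple of $\hat\Pi\bar Y$. The limit law has no atom at zero, so the event has probability $1-o(1)$.

For general $k$, take $\alpha=1$. By (7) and (12), the normalized power $(1+a)^{-\tau}A^{\tau-1}\hat\Pi$ is within $o(1)$ of its value at the deterministic time $\lfloor2\log n/\log\eta\rfloor$. That value has eigenvalues in $[c,C]$ on the top eigenspace. The event therefore holds whenever $\hat\Pi U_1P_k$ falls in a certain ball of fixed radius and bounded center. This has conditional probability at least $c(\epsilon_0)>0$.

We show that the run is exact on this event.

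**Step 2: the release.** By (13) and Lemma C.2(a), $\|U_{\tau-1}\|\asymp\alpha L\sqrt n$ and $\|U_{\tau-1}\|_\infty\le C\alpha L$. Thus $\varepsilon_{\tau-1}\le Cn^{-3/4}$, and the additional error at time $\tau$ is $o(\alpha L)$.

By (12)–(14), the logits at time $\tau$ are $\lambda\Omega$, where $cn^{-3/4}\le\lambda\le Cn^{1/4}$ and
$$\Omega=\hat\Pi\bar Y+\mathcal R+\sigma B_\tau\zeta P_k+\mathcal E,\qquad0<\sigma\le n^{-c},\quad\|\mathcal E\|\le C,\quad\|\mathcal E\|_\infty=o(1).$$
By Lemma C.2, $\|\mathcal R\|_\infty\le C\epsilon_0$. For small $\epsilon_0$, the same lemma places row $i$ of both $\Omega$ and $\bar Y$ in the convex set
$$\mathcal K_i=\{\omega:\|\omega\|_\infty\le C_1,\ \omega_{z_i}-\omega_j\ge c_1\text{ for all }j\ne z_i\},$$
where $c_1$ and $C_1$ do not depend on $\epsilon_0$. The labels at time $\tau$ are therefore correct.

Put $\rho=\min(\lambda,1)$ and $f_\lambda(\omega)=(k\operatorname{softmax}(\lambda\omega)-\mathbf1)/\rho$. On $\mathcal K_i$, this map is bounded and Lipschitz uniformly in $\lambda$, and coordinate $z_i$ leads by at least $c$. (For $\lambda>1$ its derivative is $O(\lambda e^{-c_1\lambda})$.) Extend it to $\mathbb R^k$ by projecting onto $\mathcal K_i$, and apply it row by row. Then
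$$w=\mathbf1\mathbf1^\top+\rho f_\lambda(\Omega)+O(n^{-2})\quad\text{entrywise.}$$

**Step 3: decoupling.** We check that Lemma C.3 applies to the columns of $b=b_{\tau+1}$. Since $\|\hat\Pi-\Pi\|=o(1)$, we may write $\hat\Pi\bar Y+\mathcal R=\hat\Pi\Lambda$, where $\Lambda=\Pi\Lambda$ has bounded entries.

Let $g(t)=t^\tau$ on $[0,1+C\varrho]$, let $g=0$ on $[1+a/2,\infty)$, and interpolate linearly. Then $B_\tau=g(A)$. By (T3) and the bound on $\|A-A^{(i)}\|_F$ in the proof of Lemma C.2,
$$\|B_\tau-B_\tau^{(i)}\|_F\prec(\tau+1/a)\varrho\prec1 .$$
Also $\|\tilde X-\tilde X^{(i)}\|_F\le C\sqrt p$. Hoeffding's inequality in the $q_j$ now gives $\|B_\tau\zeta-B_\tau^{(i)}\zeta^{(i)}\|\prec1$. So $\Omega$ is within bounded distance of $\Pi_i\Lambda+\sigma B^{(i)}_\tau\zeta^{(i)}P_k$.

Let $\mathcal V_i$ consist of the columns of
$$t\,Pf_\lambda\big(\Pi_i\Lambda+\sigma B_m^{(i)}\zeta^{(i)}P_k\big),$$
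where $m\le C\log n/a$ and the boundedly many parameters $t\in[0,2],\lambda,\Lambda,\sigma$ range over grids of mesh $n^{-5}$. This set is independent of $x_i$. Since $\bar w_j=1+O(\epsilon_0\rho)$, as shown in Step 4, it is within bounded distance of each $b_j/\rho$.

Finally, $\|\Omega-\Lambda\|=o(\sqrt n)$. Each $b_j$ is thus within $o(\sqrt n)$ of a bounded class-constant vector, and Lemma A.1(a) gives $\|\delta(b_j)\|_\infty=o(1)$.

**Step 4: the labels persist.** By symmetry, $f_\lambda(\bar Y)=\xi\bar Y$ for some $\xi\in[0,C]$. Since $\|\Omega-\bar Y\|\le2\epsilon_0\sqrt n$, we have $\|f_\lambda(\Omega)-\xi\bar Y\|\le C\epsilon_0\sqrt n$. Hence $\bar w_j=1+O(\epsilon_0\rho)$, and entrywise
$$b=\rho f_\lambda(\Omega)+O(\epsilon_0\rho),\qquad\Pi b=\rho\xi\bar Y+O(\epsilon_0\rho),\qquad\kappa(b_j)-\kappa(b_{j'})=O(\epsilon_0\rho).$$
For small $\epsilon_0$, the correct label thus leads by $c\rho$ in each row of $h^0(b)$. By Lemma C.3 the same holds for $H_{\tau+1}$.

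The logit gaps are now at least $cn\rho\ge cn^{1/4}$. So $b_{\tau+2}=k\bar Y+O(n^{-2})$ entrywise. Lemma C.3, with $\mathcal V_i$ the columns of $k\bar Y$, shows that every such $b$ gives the correct labels with gap at least $1$. This state reproduces itself at all later iterations, proving parts 1 and 2.

**Step 5: selection.** Given the data, the runs are independent, so one of them is exact with probability $1-o(1)$. It remains to show that $Y$ uniquely maximizes $\mathcal Q(\hat Y)=\operatorname{tr}\hat Y^\top(G-P)\hat Y$ over balanced labelings, up to relabeling. On this set, $\mathcal Q$ differs from the stated criterion by a constant.

Suppose $\mathcal Q(\hat Y)\ge\mathcal Q(Y)$. Then $\|(P-\Pi)\hat Y\|_F^2\le C\varrho n/a=o(n)$. So after relabeling, $\hat Y$ has $\ell=o(n)$ errors. Expanding around $Y$ and using Lemma C.2(b),
$$0\le\mathcal Q(\hat Y)-\mathcal Q(Y)\le-2ca\ell+Ca\ell^2/n+C\varrho\ell .$$
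This forces $\ell=0$. ∎

## D. Proof of Theorem 3.3

Call a labeling $\hat Y$ *flat* if $\|[Y,\tilde X]^\top(k\hat Y-\mathbf1\mathbf1^\top)\|_\infty=o(n)$. A flat labeling is at chance, and it remains flat if $o(n)$ labels change. Uniformly random labels are flat w.o.p.

**Step 1: up to the release.** Fast cooling and (12) give $(1+a)^\tau\le n^{1/2-c}$. Put $\Psi=B_m\zeta$. By (13) and $\varepsilon_{\tau-1}\le Cn^{-1/4}$, there is $c_0\in(0,1/4]$ such that
$$U_m=c^\circ\Psi P_k+O(n^{1/2-c_0}),\qquad2\le m\le\tau .$$
Given the data, $\Psi$ has i.i.d. columns and is an $n^{o(1)}$-Lipschitz function of the initial centers. We need two properties of $\Psi$, both holding w.o.p.

(i) *For each $c'\in(0,1/4]$ there is $c>0$ such that all but $n^{1-c}$ rows have a gap of at least $t=n^{-c'}$ between their two largest entries.*

Indeed, $\Psi_{ij}-\Psi_{ij'}=\langle g,q_j-q_{j'}\rangle$ with $g=\tilde X^\top B_me_i/\sqrt p$. The vector $e_i$ lies within $o(1)$ of the bulk eigenspace, so $\|g\|\asymp\|B_me_i\|\ge n^{-o(1)}$. Also $\|g\|_\infty\le C\sqrt{n/p}\,\|g\|$. By the Berry–Esseen theorem, $\sum_i(2-\mathrm{gap}_i/t)_+$ has mean at most $n^{1+o(1)}(t+\sqrt{n/p})$. Its Lipschitz constant is $n^{1/2+o(1)}/t$, so (T2) proves (i).

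(ii) *For $1/n\le\lambda\le n^{1/4}$, the columns $v_j$ of $v=k\operatorname{softmax}(\lambda\Psi)-\mathbf1\mathbf1^\top$ satisfy*
$$\|[Y,\tilde X]^\top v_j\|_\infty\prec\lambda\sqrt n,\qquad\big|\|v_j\|-\|v_{j'}\|\big|\prec\lambda .$$

By exchangeability, the entries of $[Y,\tilde X]^\top v_j$ and the differences of norms have mean zero. So (ii) follows from (T2) and a grid in $\lambda$.

Taking $\lambda=n^{1/4}$ and $c'=1/8$ shows that the labeling given by the row maxima of $\Psi$ is flat. By (i) with $c'=c_0/4$, the labels of the algorithm differ from it in $o(n)$ rows. This covers $m\le\tau$. Let $Y^\circ$ be the labeling given by $\Psi$ at $m=\tau$.

**Step 2: saturation.** Call row $i$ *settled* if $u_i$ is within $1/n$ of $Y^\circ_i$. We show that at time $\tau$ or $\tau+1$, at most $n^{1-c}$ rows are unsettled. By (14), the logits at time $\tau$ are $\lambda[\Psi P_k+O(n^{1/2-c_0})]$, with $\lambda\ge n^{-3/4-o(1)}$. If $\lambda>n^{c_0/2}$, the claim follows from (i) with $c'=c_0/4$.

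Otherwise let $\rho=\min(\lambda,1)$. By (ii), the next coefficients satisfy
$$\|b_j-v_j\|\le C\rho n^{1/2-c_0/2},\qquad\|v_j\|\prec\rho\sqrt n,\qquad\|\Pi v_j\|\prec\lambda,\qquad\|\delta(b_j)\|_\infty=o(1).$$
By (4) and (ii), there are a scalar $\kappa$ and a constant $c_2\in(0,1/8]$ with
$$H_{\tau+1}=v-\kappa\mathbf1\mathbf1^\top+O(\rho n^{1/2-c_2}).$$
By (i), the label from $Y^\circ$ therefore leads by $c\rho n^{-c_2/2}$ in all but $n^{1-c}$ rows. The logit gaps of these rows exceed $n^{1/8}$, so they are settled.

**Step 3: further cooling.** Suppose that at most $n^{1-c}$ rows are unsettled at time $m$. The next coefficient matrix $b$ is then within $o(\sqrt n)$ of $kY^\circ-\mathbf1\mathbf1^\top$, and within $o(1)$ of it on each settled row. By flatness, $\|\delta(b_j)\|_\infty$, $\|\Pi b_j\|_\infty$ and $\kappa(b_j)-\kappa(b_{j'})$ are all $o(1)$.

In $h^0(b)$, each settled row thus favors its label by $k-o(1)$. It remains settled unless $|h-h^0|>1/4$ somewhere in that row. By (4), this happens in at most $\varrho^2n^{1+o(1)}$ rows.

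The condition $|s_m|\le\exp(n^{\epsilon/4})$ allows at most $Cn^{\epsilon/4}/a$ iterations. Since $\varrho^2/a\le Cn^{-\epsilon/2}$, these unsettle at most $n^{1-\epsilon/4+o(1)}$ rows in total. The labels therefore remain flat.

**Step 4: hard clustering.** Start from a flat labeling. Let $fn$ be the total number of label changes so far, and let $n_j$ be the current cluster sizes. The coefficients are $b_j=(n/n_j)\hat Ye_j-\mathbf1$. While $f$ is below a small constant,
$$n_j/n=1/k+O(f)+o(1),\qquad\|\Pi b_j\|_\infty\le Cf+o(1),\qquad\|\delta(b_j)\|_\infty\le C\sqrt f+o(1).$$
As in Step 3, one iteration then changes $o(n)$ labels.

By (1), the cost of a labeling with centers at its cluster means is
$$\sum_id_i-\sum_jn_jd_\phi(\theta_j,\bar x).\tag{15}$$
Since $\sum_jn_j\|b_j\|^2=(k-1)n^2$, equation (6) shows that the subtracted term is $\frac p2[k-1+O(f^2)+o(1)]$.

On the other hand, an iteration that changes $\ell$ labels lowers the cost by at least
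$$\sum_jn_j^{\rm new}d_\phi(\theta_j^{\rm new},\theta_j)\ge\frac{cp}n\sum_j\|b_j^{\rm new}-b_j\|^2\ge\frac{cp\ell}n .$$
Summing over iterations gives $f\le Cf^2+o(1)$. Because $f$ starts at zero and has increments $o(1)$, it remains $o(1)$ forever. ∎

## E. Proof of Theorem 3.4

**The prior.** Fix a natural parameter $\vartheta_0$, with mean $\mu_0$ and variance $V_0$, and let $t^2=ka/(2nV_0)$. Give classes 1 and 2 the natural parameters $\vartheta_0\pm t\omega_l$, where the $\omega_l$ are independent random signs.

Choose the other means so that they would complete a regular simplex with this pair if $\omega$ were orthogonal to their offsets from $\mu_0\mathbf1$. These offsets can be taken deterministic with entries $O(t)$, using $k-2$ orthogonal vectors with bounded entries and norm $\asymp\sqrt p$. By Hoeffding's inequality, A 2 holds with probability $1-o(1)$.

Draw balanced labels uniformly, and reveal classes $3,\dots,k$. Encode the remaining labels by $y_i=\pm1$. Since $\sum_iy_i=0$, integrating out the signs gives a posterior proportional to
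$$\prod_l\cosh\Big(t\sum_iy_ix_{il}\Big).$$
It suffices to show that, with probability $1-o(1)$, a diverging number of partitions have larger posterior mass than the true one. The truth then has posterior mass $o(1)$ with high probability, and so every estimator succeeds with probability $o(1)$.

**Many points look misclassified.** Condition on $y$ and $\omega$. Let $\mu'$ be the midpoint of the means at $\vartheta_0\pm t$, and put $\xi_{il}=y_i(x_{il}-\mu')$. These variables are independent, with mean $\omega_ltV_0(1+o(1))$ and variance $V_0(1+o(1))$.

For a set $\mathcal S$ of $o(n)$ points, let $T^{\mathcal S}_l=t\sum_{i\notin\mathcal S}\xi_{il}$. This has mean $\omega_la(1+o(1))$, variance $a(1+o(1))$ and third absolute moment $O(a^{3/2})$, and it is $O_\prec(\sqrt a)$. As $a\to0$, w.o.p.
$$\sum_l\omega_l\tanh T_l^{\mathcal S}=pa(1+o(1)),\qquad\sum_l\tanh^2T_l^{\mathcal S}=pa(1+o(1)).\tag{16}$$

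Fix a set $\mathcal S$ with $\lfloor n^{1-\epsilon^2/2}\rfloor$ points of each sign. For $i\in\mathcal S$, put $R_i=\sum_l\xi_{il}\tanh T^{\mathcal S}_l$. Given the points outside $\mathcal S$, the $R_i$ are independent. Their mean is $\mathfrak m=tV_0pa(1+o(1))$ and their variance is $V_0pa(1+o(1))$.

The ratio of squared mean to variance is $(2+o(1))(1-\epsilon)^2\log n$. By (T4), $\mathbb P(R_i<-\epsilon\mathfrak m)\ge n^{-1+\epsilon^2}$. So with probability $1-o(1)$, a diverging number of points of each sign satisfy $R_i<-\epsilon\mathfrak m$.

**Swapping them increases the posterior.** Take $i,i'\in\mathcal S$ of opposite signs. Put $\chi_l=\xi_{il}+\xi_{i'l}$ and $T'_l=T_l^{\{i,i'\}}$. Since $(\log\cosh)'''(x)=O(|x|)$, swapping the two labels changes the log posterior by
$$\sum_l\log\frac{\cosh(T_l'-t\chi_l)}{\cosh(T'_l+t\chi_l)}=-2t\sum_l\chi_l\tanh T'_l+O_\prec(pt^3\sqrt a).$$
The error is $O_\prec(n^{-1/2})$.

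Now replace $T'$ by $T^{\mathcal S}$. Both are independent of $\chi$. By (16), the conditional mean changes by $o(t\mathfrak m)$. The fluctuation of the change is $O_\prec(t^2\sqrt{p|\mathcal S|})=o(1)$. Since $t\mathfrak m\asymp\log n$, the swap changes the log posterior by
$$-2t(R_i+R_{i'})+o(\log n),$$
simultaneously for all such pairs. This is positive whenever both $R_i$ and $R_{i'}$ are below $-\epsilon\mathfrak m$. Distinct pairs give distinct partitions, which completes the proof. ∎
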